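# On the Limits of Laplacian Moments in Certifying the Connectivity of Unions of Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several connectivity guarantees for unions of random communication graphs are derived from the first few moments of the union's Laplacian. This paper asks for the strongest guarantees that these moments can give. We consider all random simple graphs on $n$ nodes whose first $k$ Laplacian moments equal those of the Erdős–Rényi graph with edge probability $p$. Over this class, we minimize the expected algebraic connectivity and maximize the probability of disconnection. For fixed $p\in(0,1)$ and $n\to\infty$, we solve both problems with sharp constants for $k=2$ and for every fixed $k\ge4$. With $q=1-p$, the answers for four moments are $np-(1+o(1))(5n)^{1/4}\sqrt{npq}$ and $(5+o(1))q^2/(np^2)$. We also show that the threshold for certifying expected connectivity is $p=1/2$ for two or three moments, while four moments suffice at $p=\theta/\sqrt n$ for $\theta>\sqrt5$ and fail for $0<\theta<1/\sqrt2$. Numerical results compare an explicit four-moment bound with earlier bounds.

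## I. Introduction

Many algorithms for multi-agent control and optimization converge provided that the agents' communication graphs have a connected union over each window of time. When links are random, a designer needs to know how long this window must be, and how well connected the union will be at its end.

Hale [8] studied these questions for a union of $N$ independent Erdős–Rényi graphs with edge probability $p_0$. The union is again an Erdős–Rényi graph, with edge probability
$$p=1-e^{-\tau},\qquad \tau:=N\log\frac1{1-p_0}.$$
Write $q=1-p$. The work in [8] uses the first four moments of the Laplacian. From the first two, and an order-statistic inequality of [2], it derives
$$\mathbb E[\lambda_2]\ge np-\sqrt{2n(n-2)pq}$$
for the algebraic connectivity $\lambda_2$. For large $n$, this bound is useful once $\tau>\log3$. Bounds on the probability of connectivity appear in [8] and, for general underlying graphs, in [5]. These also use two moments.

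The Erdős–Rényi graph itself becomes connected near $p=(\log n)/n$ [7], but that result uses much more than a few moments. A moment bound holds for every model of the links that has the same moments, however dependent the links are. We ask how strong such a bound can be. Let $\Lambda_k$ be the least expected algebraic connectivity, and $\Delta_k$ the greatest probability of disconnection, that are consistent with $k$ moments. We prove the following as $n\to\infty$.

1. For fixed $p\in(0,1)$ and fixed $k\ge4$, with $m=\lfloor k/2\rfloor$,
$$\Lambda_k=np-(1+o(1))(h_mn)^{1/(2m)}\sqrt{npq},\qquad \Delta_k=(1+o(1))\frac{h_mq^{k-m}}{p^mn^{m-1}}.$$
The constants $h_2=5,\ h_3=31/2,\dots$ come from the free convolution of the normal and semicircle laws.

2. For fixed $p\in(0,1)$, the ratio $\Lambda_2/n$ tends to an explicit function that changes form at $p=1/2$, $2/3$ and $4/5$, and $\Delta_2\to\min\{1,q/p\}$.

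3. With two or three moments, the constant $\log3$ can be lowered to $\log2$ and no further. With four moments, $\tau=\theta/\sqrt n$ suffices for fixed $\theta>\sqrt5$, and it does not suffice for fixed $0<\theta<1/\sqrt2$.

Two lines of work are closest to ours. Preciado, Jadbabaie and Verghese [12] use Laplacian moments to bound $\lambda_2$ from above, and they note that a connected and a disconnected graph can share five moments. Alon and Nussboim [1] study $k$-wise independent edges, which is a stronger assumption than ours. They show that four-wise independence gives connectivity with high probability when $p\gg n^{-1/2}$, and that pairwise independence can fail at $p=1/2$.

Our guarantees for $k\ge4$ come from the classical Chebyshev–Markov argument with orthogonal polynomials, which was applied to $k-$wise independent bits in [3]. That argument treats eigenvalues as arbitrary real numbers. For two moments it is not sharp, because graphs obey further constraints. The main work here is to show that from four moments onward it is asymptotically attained by simple graphs whose moments are exactly the prescribed ones.

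Section II gives notation and states the problems. Section III develops the moment identities and constructions, and Section IV solves the problems. Section V gives numerical results, and Section VI concludes.

## II. Review of Graph Theory and Problem Statements

### A. Basic Graph Theory

Graphs are simple and undirected, with node set $[n]$ and $n\ge3$, unless stated otherwise. A graph has degrees $d_i$, adjacency matrix $A$, and Laplacian $L=\operatorname{diag}(d_i)-A$. The eigenvalues of $L$ satisfy $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n\le n$, and the graph is connected exactly when $\lambda_2>0$. The least value of $\lambda_2$ among connected graphs is $\lambda_{min}=2(1-\cos(\pi/n))$.

We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$ and $\Pi=I-J/n$. The *spectral law* of a symmetric matrix is the uniform distribution on its eigenvalues, counted with multiplicity.

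### B. Random Graphs

A *random graph* may have any distribution. The Erdős–Rényi model is denoted $\mathcal G(n,p)$.

**Definition 1.** The class $\mathcal M_k(n,p)$ consists of the random graphs whose matrices $\mathbb E[L],\dots,\mathbb E[L^k]$ equal those of $\mathcal G(n,p)$. △

We normalize the eigenvalues and their power sums by
$$\xi_i=\frac{\lambda_i-np}{\sqrt{npq}},\qquad \Phi_j=\frac1n\sum_{i=2}^n\xi_i^j,$$
and let $\phi_{n,j}$ be the mean of $\Phi_j$ under $\mathcal G(n,p)$. After a uniformly random relabeling of the nodes, $\mathbb E[L^j]$ is a multiple of $\Pi$ and is determined by its trace. To construct a member of $\mathcal M_k(n,p)$, it is therefore enough to arrange $\mathbb E[\Phi_j]=\phi_{n,j}$ for $j\le k$.

### C. Problem Statement

**Problem 1.** Find $\Lambda_k:=\min\mathbb E[\lambda_2]$ over $\mathcal M_k(n,p)$. In particular, find how many graphs a union needs before $\Lambda_k\ge\lambda_{min}$. ◊

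**Problem 2.** Find $\Delta_k:=\max\mathbb P[\lambda_2=0]$ over $\mathcal M_k(n,p)$. ◊

Thus $\Lambda_k$ and $1-\Delta_k$ are the best bounds that $k$ moments can give in the two problems of [8].

## III. Moments and Spectra of Graph Laplacians

This section records the moments to be matched, shows that matching them in the limit is enough, and builds graphs with the spectra that we need.

### A. Moments of Erdős–Rényi Laplacians

**Lemma 1.** Let $Q(y)=y^2-2(q-p)y-2npq$. Every member of $\mathcal M_4(n,p)$ satisfies
$$\mathbb E\sum_{i=2}^nQ(\lambda_i-np)^2=5n(n-1)(n-2)p^2q^2.$$
Moreover, $(\phi_{n,1},\dots,\phi_{n,4})\to(0,2,0,9)$ whenever $npq\to\infty$.

*Proof:* Put $s=npq$. Centering the formulas of [8, Lemma 2], the values of $\frac1{n-1}\mathbb E\sum_{i\ge2}(\lambda_i-np)^j$ for $j=1,2,3,4$ are
$$0,\qquad 2s,\qquad 4s(q-p),\qquad 9s^2+s(8-42pq).$$
This gives the limits. It also shows that the average of $Q^2$ is $5s^2+s(8-42pq)-8s(q-p)^2=5n(n-2)p^2q^2$. ∎

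**Lemma 2.** Include each edge $\{i,j\}$ independently with probability $w_{ij}$, and let $\mathcal E=L-\mathbb E[L]$. For each fixed even $r\ge2$, we have $\mathbb E\operatorname{tr}\mathcal E^r=O(n^{1+r/2})$. If $\sum_{i\ne j}w_{ij}(1-w_{ij})=o(n^2)$, then $\mathbb E\operatorname{tr}\mathcal E^r=o(n^{1+r/2})$.

*Proof:* Each diagonal entry is a sum of independent, bounded, centered variables, so its $r$th moment is $O(n^{r/2})$. For the off-diagonal part, a closed walk of length $r$ contributes only if it repeats each of its edges, and it then visits at most $1+r/2$ nodes. The triangle inequality for the Schatten norm gives the first claim.

For the second, use $\mathbb E\operatorname{tr}\mathcal E^2=2\sum_{i\ne j}w_{ij}(1-w_{ij})$ and $(\mathbb E\operatorname{tr}\mathcal E^r)^2\le\mathbb E\operatorname{tr}\mathcal E^2\cdot\mathbb E\operatorname{tr}\mathcal E^{2r-2}$. ∎

Let $\gamma$ be the free convolution of the standard normal and standard semicircle laws, with moments $\gamma_j$. It is symmetric and has a density, and $\gamma_2=2$, $\gamma_4=9$, $\gamma_6=56$ [6]. Let $P_m$ be its monic orthogonal polynomial of degree $m$, and define
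$$h_m=\int P_m^2\,d\gamma.$$
For example, $P_2=x^2-2$ gives $h_2=5$, and $P_3=x^3-\frac92x$ gives $h_3=\frac{31}2$.

**Lemma 3.** For fixed $p$ and $j$, we have $\phi_{n,j}\to\gamma_j$.

*Proof:* Under $\mathcal G(n,p)$, the matrix $(L-np\Pi)/\sqrt{pq}$ is a Laplacian with i.i.d. weights of mean zero and variance one. By [6, Theorem 1.3], the spectral law of such a matrix, divided by $\sqrt n$, converges weakly to $\gamma$ almost surely. Lemma 2 supplies uniform integrability. ∎

### B. Exact Matching of Moments

**Lemma 4.** Suppose that $\phi_{n,j}\to\gamma_j$ for $j\le2m$. Let $\mathcal D_n$ be a set of random graphs closed under mixing and relabeling. Suppose that every $y$ in a neighborhood of $(\gamma_1,\dots,\gamma_{2m})$ is the limit of $(\mathbb E\Phi_1,\dots,\mathbb E\Phi_{2m})$ along some sequence $G_n\in\mathcal D_n$.

(a) For large $n$, the set $\mathcal D_n$ meets $\mathcal M_{2m}(n,p)$.

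(b) Suppose also that $p$ is fixed, and that each $y$ has one such sequence with $\mathbb E\Phi_{2m+1}\to+\infty$ and another with $\mathbb E\Phi_{2m+1}\to-\infty$. Then $\mathcal D_n$ meets $\mathcal M_{2m+1}(n,p)$ for large $n$.

*Proof:* Take a simplex in the neighborhood with $(\gamma_j)$ in its interior, and take a sequence for each vertex. For large $n$, the resulting moment vectors span a simplex containing $(\phi_{n,j})_{j\le2m}$. The corresponding mixture proves (a).

For (b), do this once for each sign. Both mixtures have the correct first $2m$ moments, and their next moments lie on opposite sides of $\phi_{n,2m+1}=O(1)$. Mix them once more. ∎

### C. Graphs with Prescribed Spectra

The extremal graphs will have almost all of their normalized eigenvalues near the nodes of a quadrature rule. To build them, we use the weighted form of the Frankl–Rödl–Pippenger packing theorem.

**Lemma 5.** For every $f\in\mathbb N$ and $\varepsilon>0$, there is $\beta>0$ with the following property. Let $Z$ be a random $f$-element subset of a finite set $X$. Suppose that, for some $\rho>0$ and all distinct $x,x'\in X$,
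$$\mathbb P[x\in Z]=(1\pm\beta)\rho,\qquad \mathbb P[x,x'\in Z]\le\beta\rho.$$
Then some pairwise disjoint values of $Z$ cover all but $\varepsilon|X|$ elements.

*Proof:* See [9]. ∎

The next lemma equalizes the magnitudes of the nonzero entries of a matrix.

**Lemma 6.** Let $F$ be real and symmetric with zero diagonal, and let $\eta>0$. For every sufficiently small $\delta>0$, some symmetric matrix with zero diagonal has the same spectral law as $F$ and has all nonzero entries of magnitude $(1\pm\eta)\delta$.

*Proof:* For each set $S$ of one or two indices, take a Hadamard matrix of order $e^{y_S}$ and scale it to an orthogonal matrix $O_S$. Let $R_i$ be the tensor product, over all $S$, of $O_S$ if $i\in S$ and of the identity of the same order otherwise. The block matrix $(F_{ij}R_iR_j^T)$ is orthogonally similar to $F\otimes I$.

Only sets containing exactly one of $i,j$ contribute a Hadamard factor to $R_iR_j^T$. Hence the nonzero entries in block $(i,j)$ have magnitude
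$$|F_{ij}|\exp\left(y_{\{i,j\}}-\frac{Y_i+Y_j}2\right),\qquad Y_i:=\sum_{S\ni i}y_S.$$

Take $y_{\{i,j\}}=C-\log|F_{ij}|$, or $C$ if $F_{ij}=0$. Then choose $y_{\{i\}}$ so that $Y_i=C-\log\delta$. All nonzero magnitudes now equal $\delta$, and all $y_S$ are large if $C$ is large and $\delta$ is then small.

Hadamard matrices exist in all orders $2^a12^b$. Since $\log12/\log2$ is irrational, the gaps between the logarithms of these orders tend to zero. Rounding each $y_S$ to such a logarithm proves the claim. ∎

**Lemma 7.** Fix $p\in(0,1)$ and a finitely supported law $\nu$ with mean zero and variance one. For all large $n$, there is a symmetric $n\times n$ matrix $M_n$ such that

- $M_n\mathbf 1=0$ and $\|M_n\|=O(\sqrt n)$;
- all entries lie in $[-p+n^{-1/10},\,q-n^{-1/10}]$;
- the spectral law of $M_n/\sqrt{npq}$ tends to $\nu$.

*Proof:* We build a sparse matrix with the desired spectrum, whose entries are grouped into lists of Fourier coefficients of a centered indicator function. A Fourier transform then gives the required entries without changing the spectrum.

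Fix a small $\eta>0$. A symmetric matrix of trace zero is orthogonally similar to one with zero diagonal. We can therefore choose a symmetric $F$ with zero diagonal whose spectral law is within $\eta$ of $\nu$ in Wasserstein distance, and whose norm is bounded in terms of $\nu$ alone.

Let $H$ be a finite field of characteristic two, with additive characters $\chi_t(x)=(-1)^{\operatorname{Tr}(tx)}$, and put $H^*=H\setminus\{0\}$. Choose $H$ and a subset $S\subset H$ of odd size so that $p'=|S|/|H|$ is within $\eta$ of $p$. Write
$$g:=1_S-p'=\sum_{t\in H^*}g_t\chi_t.$$
Then $\sum_tg_t^2=p'(1-p')$ and $|g_t|\le1$. Every $g_t$ is nonzero because $|S|$ is odd.

Put $\eta'=\eta/|H|$. Fix $\delta\le1$ so small that Lemma 6 gives, for each $t\in H^*$, a matrix $F_t$ with the spectral law of $F$ and nonzero magnitudes $(1\pm\eta')\delta|g_t|$. We regard symmetric matrices with zero diagonal as weighted graphs.

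*Step 1: Grouping edges into bundles.* Take $N_1$ *sites*, and let $E$ be the set of pairs of sites. Choose independent uniform $c_e\in H$ for $e\in E$. For each fixed $t$, the signs of the numbers $g_t\chi_t(c_e)$ are independent and uniform.

Let $F_t$ have $v$ nodes and $f$ edges. Call an injection of its nodes into the sites *admissible* if, after conjugating $F_t$ by some diagonal sign matrix, each edge has the sign assigned to its image. The probability of admissibility is a constant $\alpha>0$. It is unchanged by conditioning on one sign, because we may switch at an end of that edge.

Fix $e\in E$ and count the admissible injections that map an edge onto $e$. Changing the sign of another pair changes this count by $O(N_1^{v-3})$ if the pair meets $e$, and by $O(N_1^{v-4})$ otherwise. Apply the bounded differences inequality [11] conditionally on the sign of $e$, and take a union bound. We obtain a choice of $(c_e)$ for which the count is $(2\alpha f+o(1))N_1^{v-2}$ for all $e$ and $t$.

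Two distinct pairs are covered together by only $O(N_1^{v-3})$ injections. Thus, for each $t$, Lemma 5 gives edge-disjoint admissible copies of $F_t$ covering all but $o(N_1^2)$ pairs.

Let $W$ be the direct sum of all these switched copies, over all $t$. For each $t$ and each pair $e$ left uncovered for that $t$, add a separate two-node block over $e$ with weight $\delta g_t\chi_t(c_e)$. The added blocks contain an $o(1)$ fraction of the nodes. Fix $N_1$ so large that the spectral law of $W$ is within $2\eta$ of $\nu$.

Every node of $W$ lies over a site. Over each $e\in E$ lies a *bundle* of edges $(e,t)$, one for each $t\in H^*$, with weights
$$w_{e,t}=(1\pm\eta')\,\delta g_t\chi_t(c_e).\tag{1}$$
Let $v(a,e,t)$ be the end of $(e,t)$ over the site $a\in e$. For fixed $a$ and $e$, these nodes are distinct, since they belong to different summands.

*Step 2: Labeling bundles linearly.* Let $K$ be a large finite extension of $H$. Let $\mathcal A$ be the free $\mathbb Z/(|K|-1)$-module with basis $x_{e,t}$, for $e\in E$ and $t\in H^*$. Let $W'$ consist of one copy of $W$ for each $z\in\mathcal A$, with nodes written $(v,z)$. We partition its edges into new bundles. The bundle $(e,z)$ takes its edge $(e,t)$ from copy $z+x_{e,t}$.

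Adjoin a further basis element $[v]$ for each node $v$ of $W$. For each site $a$, define a linear map on $\mathcal A$ by
$$\partial_ax_{e,t}=\begin{cases}[v(a,e,t)]&a\in e,\\ x_{e,t}&a\notin e.\end{cases}$$
If $v$ lies over $a$, assign $(v,z)$ to the *new site* $(a,\partial_az-[v])$. For $e=\{a,b\}$, every edge of the bundle $(e,z)$ then joins the new sites $(a,\partial_az)$ and $(b,\partial_bz)$.

No two bundles join the same pair of new sites. Indeed, they would share $e=\{a,b\}$, and the difference $y$ of their indices would satisfy $\partial_ay=\partial_by=0$. Each $e'\ne e$ misses $a$ or $b$, so $y_{e',t}=0$. Then $\sum_ty_{e,t}[v(a,e,t)]=0$, which gives $y=0$.

Choose elements $\alpha_e\in K$ in distinct cosets of $H$, and let $\Omega$ be $K$ with these cosets removed. In the ring $R=K^\Omega$, define
$$\ell_e(t):\ \omega\mapsto t(\omega+\alpha_e+t).$$
This is $\mathbb F_2$-linear in $t\in H$, and it is a unit for $t\ne0$. Let $\psi:\mathcal A\to R^\times$ be the homomorphism with $\psi(x_{e,t})=\ell_e(t)$, and give the node $(v,z)$ the *label* $\psi(z)$. Both ends of the $t$th edge of bundle $(e,z)$ have label $\psi(z)\ell_e(t)$, which is linear and injective in $t$.

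We claim that $\psi$ is injective when $K$ is large. Suppose that $\psi(z)=1$ with $z\ne0$, and take representatives $0\le z_{e,t}<|K|-1$. The monic polynomial
$$P(\omega)=\prod_{e,t}(\omega+\alpha_e+t)^{z_{e,t}}$$
is a nonzero constant on $\Omega$. It has at most $D=|E||H|$ distinct roots, and it is not a $(|K|-1)$th power. For a multiplicative character $\chi$ of order $|K|-1$, Weil's bound [10, Theorem 5.41] therefore gives
$$|K|-2D\le\Big|\sum_{\omega\in K}\chi(P(\omega))\Big|\le(D-1)\sqrt{|K|}.$$
This is false for large $K$, which proves the claim. Hence a node of $W'$ is determined by its label and its new site.

*Step 3: Packing.* Let $W'$ have $n_1$ nodes and $b_1$ bundles. Put $U=\mathbb F_2^d$ and $N_2=\lfloor2b_1|U|/n_1\rfloor$, and let $d\to\infty$. Let $X$ be the disjoint union of the set of pairs in $[N_2]$ and the set $[N_2]\times(U\setminus\{0\})$.

Choose a uniform injection of the new sites into $[N_2]$, and an independent uniform $\mathbb F_2$-linear injection $R\to U$. These maps send bundles to distinct pairs. Through sites and labels, they also send nodes to distinct elements of $[N_2]\times(U\setminus\{0\})$. Let $Z\subset X$ be the set of all these images.

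The two kinds of element belong to $Z$ with probabilities $b_1/\binom{N_2}2$ and $n_1/(N_2(|U|-1))$. These are asymptotically equal and of order $|U|^{-2}$. Two distinct elements of $X$ prescribe at least three sites, or two sites and a vector, or one site and two linearly independent vectors. Their joint probability is thus $O(|U|^{-3})$.

By Lemma 5, disjoint values of $Z$ cover almost all of $X$. Place a copy of $W'$ on each, and fill the remaining entries with zeros. This gives a matrix $B$ indexed by $[N_2]\times U$, of order $n_0=N_2|U|$, whose spectral law tends to that of $W$. Its diagonal blocks vanish. Each nonzero off-diagonal block is a diagonal matrix carrying exactly one bundle, with $w_{e,t}$ in position $\ell(t)$ for some linear injection $\ell:H\to U$.

*Step 4: Fourier transform.* Conjugate every block of $B$ by the orthogonal Walsh matrix of $U$, and multiply by $|U|/\delta$. Call the result $\widetilde M$. The $(x,y)$ entry of a nonzero block is
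$$\delta^{-1}\sum_{t\in H^*}w_{e,t}(-1)^{\ell(t)\cdot(x+y)}.$$
Since $\ell$ is linear, the last factor equals $\chi_t(c)$ for some $c\in H$. By (1), the entry is within $\eta$ of $g(c+c_e)$, so it lies in $[-p-2\eta,q+2\eta]$. The diagonal of $\widetilde M$ is zero, and its row sums vanish because $\ell(t)\ne0$.

The matrix $\widetilde M/\sqrt{n_0}$ is orthogonally similar to $\kappa B$, where
$$\kappa^2=\frac{|U|}{\delta^2N_2}\longrightarrow\frac{n_1}{2b_1\delta^2}=(1\pm\eta')^2\,\frac{p'(1-p')}{n_1^{-1}\operatorname{tr}(W')^2}=pq+O(\eta).$$
Fix a large $d$, and set $M_0=(1-3\eta/\min\{p,q\})\widetilde M$. Its entries lie strictly between $-p$ and $q$. The matrix $M_0/\sqrt{n_0pq}$ has spectral law within $O(\eta)$ of $\nu$, and its norm is bounded independently of $\eta$.

*Step 5: Reaching every order.* We use parallel classes of an affine plane, as in the construction of Latin square graphs. Let $r$ be the largest prime with $n_0r^2\le n$, so that $n_0r^2\sim n$. Let $a$ be the largest multiple of $n_0!$ not exceeding $r+1$.

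Let $M^{(1)},\dots,M^{(a)}$ run equally often through the $n_0!$ relabelings of $M_0$. They sum to zero, since $M_0$ has zero diagonal and zero row sums. Choose $a$ parallel classes in $\mathbb F_r^2$. Let $E_i(x,y)$ indicate that $x$ and $y$ lie on a common line of class $i$, and form
$$M=\sum_{i=1}^aM^{(i)}\otimes E_i.$$
Distinct points share at most one line, so every entry of $M$ is zero or an entry of $M_0$. The row sums are zero.

Also $E_i=r(Q_0+Q_i)$, where $Q_0$ projects onto the constants and $Q_1,\dots,Q_a$ are mutually orthogonal projections of rank $r-1$. Hence $M=r\sum_iM^{(i)}\otimes Q_i$. Its spectrum consists of $a(r-1)\sim r^2$ copies of that of $rM_0$, together with zeros.

Pad $M$ with zeros to order $n$. Letting $\eta\to0$ sufficiently slowly with $n$ completes the proof. ∎

We now pass to simple graphs and insert two outlying eigenvalues.

**Lemma 8.** Fix $p\in(0,1)$, an even $r\ge2$, and a finitely supported law $\mu$ with variance greater than one. Let $0\le T_n,T_n'\le n^{1/3}$. There are random graphs for which, uniformly over their outcomes,
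$$\xi_2=-T_n+o(n^{1/r}),\qquad \xi_n=T_n'+o(n^{1/r}),$$
and for which
$$\mathbb E\,\frac1n\sum_{i=3}^{n-1}\xi_i^j\to\int x^j\,d\mu\qquad(j\le r).$$

*Proof:* For each atom $x$ of $\mu$, continuity gives $t_x\in(0,1)$ such that $\nu_x=t_x\delta_x+(1-t_x)\mu$ has variance one. The measure $\sum_x\mu(\{x\})\nu_x/t_x$ is a multiple of $\mu$. Thus $\mu$ is a finite mixture of laws of variance one, and it suffices to build a deterministic sequence of graphs for each such law.

Let $X$ have one of these laws, with mean $\bar x$. Take $M_n$ from Lemma 7 for the law of $\bar x-X$. Let $u,v\perp\mathbf 1$ be orthonormal vectors with entries $O(n^{-1/2})$, and put
$$Y=\bar x\,\Pi-\frac{M_n}{\sqrt{npq}}-T_nuu^T+T_n'vv^T.$$
By Weyl's inequalities, the extreme eigenvalues of $Y$ on $\mathbf 1^\perp$ are $-T_n+O(1)$ and $T_n'+O(1)$, and all the others are bounded. By interlacing, the empirical law of the others tends to that of $X$.

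The matrix $np\Pi+\sqrt{npq}\,Y$ is a weighted Laplacian. Its weights are $w_{ij}=p+(M_n)_{ij}+O(n^{-1/6})$, which lie in $[0,1]$ for large $n$. Since $M_n\mathbf 1=0$ and $X$ has variance one,
$$\sum_{i\ne j}w_{ij}(1-w_{ij})=n^2pq-\operatorname{tr}M_n^2+o(n^2)=o(n^2).$$

Round the weights independently. By Lemma 2, some outcome has $\operatorname{tr}\mathcal E^r=o(n^{1+r/2})$. Let $\xi_2'\le\dots\le\xi_n'$ be the eigenvalues of $Y$ on $\mathbf 1^\perp$. Lidskii's inequality [4, Chapter III] gives
$$\sum_{i\ge2}|\xi_i-\xi_i'|^r\le(npq)^{-r/2}\operatorname{tr}\mathcal E^r=o(n),$$
and all the claims follow. ∎

## IV. Optimal Connectivity Bounds for Unions of Random Graphs

We first solve Problems 1 and 2 for four or more moments, and then for two. We then turn to the number of graphs needed in a union.

### A. Solutions for Four or More Moments

**Lemma 9.** For all $n\ge3$ and $p\in(0,1)$,
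$$\Lambda_4\ge np+q-p-\Big(2npq+(q-p)^2+pq\sqrt{5n(n-1)(n-2)}\Big)^{1/2}$$
and
$$\Delta_4\le\frac{5(n-1)q^2}{n(n-2)p^2}.$$

*Proof:* By convexity of $Q$, the Cauchy–Schwarz inequality and Lemma 1,
$$Q(\mathbb E\lambda_2-np)\le pq\sqrt{5n(n-1)(n-2)}.$$
Solving this quadratic inequality gives the first bound. A disconnected graph has $Q(\lambda_2-np)=n(n-2)p^2$, so Markov's inequality gives the second. ∎

The next two theorems show that both bounds are asymptotically optimal for fixed $p$, and they extend this to every $k\ge4$.

Both proofs use Gaussian quadrature [14, Chapter I]. Let $m\ge2$, let $y$ be close to $(\gamma_1,\dots,\gamma_{2m})$, and put $y_0=1$. The Hankel matrix $(y_{i+j})_{i,j=0}^m$ is positive definite. Let $h(y)$ be the squared norm of the associated monic orthogonal polynomial of degree $m$. It is continuous in $y$ and equals $h_m$ at $(\gamma_j)$. The $m$-point quadrature law $\mu_y$ satisfies
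$$\int x^j\,d\mu_y=y_j\quad(j<2m),\qquad \int x^{2m}\,d\mu_y=y_{2m}-h(y).\tag{2}$$
Its variance is close to $2$, so Lemma 8 applies to it. We always take $r=2m+2$.

**Theorem 1** *(Solution to Problem 1 for $k\ge4$).* Fix $p\in(0,1)$ and $k\ge4$, and let $m=\lfloor k/2\rfloor$. Then
$$\Lambda_k=np-(1+o(1))(h_mn)^{1/(2m)}\sqrt{npq}.$$
Moreover, for each fixed $0<h<h_m$ and all large $n$, some member of $\mathcal M_k(n,p)$ has $\lambda_2\le np-(hn)^{1/(2m)}\sqrt{npq}$ with probability one.

*Proof:* The roots of $P_m$ are real. If $\rho$ is the least of them, then $(\rho-\xi_2)_+^{2m}\le P_m(\xi_2)^2$. By Lemma 3, every member of $\mathcal M_k(n,p)$ satisfies
$$\mathbb E\sum_{i\ge2}P_m(\xi_i)^2=(h_m+o(1))n.\tag{3}$$
Jensen's inequality gives $\mathbb E\xi_2\ge\rho-((h_m+o(1))n)^{1/(2m)}$, which is the lower bound.

For the construction, let $\mathcal D_n$ consist of the random graphs with $\xi_2\le-(hn)^{1/(2m)}$ surely. For $y$ near $(\gamma_j)$ we have $h(y)>h$. Apply Lemma 8 to $\mu_y$ with
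$$T_n=(h(y)n)^{1/(2m)},\qquad T_n'=0.$$
The result lies in $\mathcal D_n$ for large $n$. The eigenvalue $\xi_2$ contributes $o(1)$ to $\Phi_j$ for $j<2m$, and $h(y)+o(1)$ to $\Phi_{2m}$. By (2), the first $2m$ moments tend to $y$. Lemma 4(a) settles even $k$.

In this construction, $\mathbb E\Phi_{2m+1}=-\Theta(n^{1/(2m)})\to-\infty$. To obtain the other sign, keep $T_n$ but use $T_n'=n^{1/3}$ with probability $n^{19/20-2m/3}$. This changes the first $2m$ moments by $o(1)$. It adds $(1+o(1))n^{17/60}$ to the next one, and $17/60>1/4\ge1/(2m)$. Lemma 4(b) settles odd $k$. Finally, let $h\uparrow h_m$. ∎

**Theorem 2** *(Solution to Problem 2 for $k\ge4$).* Fix $p\in(0,1)$ and $k\ge4$, and let $m=\lfloor k/2\rfloor$. Then
$$\Delta_k=(1+o(1))\frac{h_mq^{k-m}}{p^mn^{m-1}}.$$

*Proof:* A disconnected graph has $\xi_2=-\sqrt{np/q}$, so $P_m(\xi_2)^2\sim(np/q)^m$. For even $k$, the upper bound follows from (3).

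For odd $k$, multiply the $i$th term in (3) by $1-\lambda_i/n=q-\xi_i\sqrt{pq/n}$. This factor is nonnegative, and it equals one when $\lambda_i=0$. The new polynomial has degree $k$, and its expected sum is $(qh_m+o(1))n$. The upper bound again follows.

For the lower bound, fix $y$ near $(\gamma_j)$, and let $G_n$ be given by Lemma 8 for $\mu_y$ with $T_n=T_n'=0$. Form $G^-$ by adding an isolated node to $G_{n-1}$. Form $G^+$ by adding a node adjacent to all nodes of $G_{n-1}$. The first operation adds the eigenvalue $0$. The second adds the eigenvalue $n$ and raises the other nontrivial eigenvalues by one. In both graphs, the remaining normalized eigenvalues have bounded moments up to order $2m+2$.

Given $a,b\ge0$ with $a+b=h(y)$, choose
$$G^-\text{ with probability }an\Big(\frac q{np}\Big)^m,\qquad G^+\text{ with probability }bn\Big(\frac p{nq}\Big)^m,$$
and choose $G_n$ otherwise. Both probabilities tend to zero because $m\ge2$. By (2), the first $2m$ moments tend to $y$, while
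$$\mathbb E\Phi_{2m+1}=\big(qh(y)-a\big)\sqrt{\frac n{pq}}+O(1).$$

For even $k$, take $a=h(y)$. For odd $k$, take $a=qh(y)\pm\varepsilon$ with $\varepsilon$ small, which gives both signs. Apply Lemma 4 to the random graphs whose disconnection probability is at least $(q^{k-2m}h_m-2\varepsilon)\,n(q/(np))^m$. Letting $\varepsilon\to0$ completes the proof. ∎

A fifth moment therefore improves the optimal bound on disconnection by a factor of $q$, although it leaves the asymptotics in Theorem 1 unchanged.

### B. Solutions for Two Moments

With two moments, the outlying eigenvalue is at distance of order $n$ from the rest. At this scale, the structure of graphs changes the answer.

**Theorem 3** *(Solutions to Problems 1 and 2 for $k=2$).* For fixed $p\in(0,1)$, we have $\Delta_2\to\min\{1,q/p\}$ and
$$\frac{\Lambda_2}n\longrightarrow\begin{cases}0&p\le1/2,\\ (2p-1)^2/p&1/2\le p\le2/3,\\ (7p-4)/4&2/3\le p\le4/5,\\ p-\sqrt{pq}&p\ge4/5.\end{cases}$$

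*Proof:* At $p=1/2$, there is a graph with pairwise independent edges that is disconnected with probability $1-o(1)$ [1, Theorem 4]. It lies in $\mathcal M_2(n,p)$, which gives both claims. The case $p<1/2$ follows from the construction in Theorem 4(a) below. Assume that $p>1/2$.

For any graph, define $s\ge0$ by $s^2=n^{-2}\sum_i(d_i-np)^2$. We have
$$\sum_{i\ge2}\lambda_i=\sum_id_i,\qquad \sum_{i\ge2}(\lambda_i-np)^2=n^2s^2+\sum_id_i-n^2p^2.\tag{4}$$
Hence $\mathbb E[s^2]=pq+o(1)$ throughout $\mathcal M_2(n,p)$.

We claim that every graph satisfies
$$\frac{\lambda_2}n\ge p-f(s^2)-O(n^{-1/4}),\qquad f(u):=\min\{p,\max\{q,\sqrt u\}\}.\tag{5}$$
This is trivial if $s\ge p$. Otherwise, the set $S=\{i:|d_i-np|>n^{3/4}\}$ has at most $\sqrt n$ elements. Let $\bar L$ be the Laplacian of the complement, so that $\lambda_2=n-\|\bar L\|$.

Deleting the off-diagonal entries of $\bar L$ that meet $S$ changes it by $O(n^{3/4})$ in Frobenius norm. What remains has two blocks. The block on $S$ is diagonal, with entries at most $(q+s)n$. The other has norm at most $2qn+2n^{3/4}$ by Gershgorin's theorem. This proves (5).

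Put $s_*=\min\{p,2q\}$. The function $(s-q)/s^2$ increases for $0<s\le2q$. Hence the least concave majorant $\hat f$ of $f$ is linear from $(0,q)$ to $(s_*^2,s_*)$, and it equals $f$ afterwards. By (5) and Jensen's inequality,
$$\Lambda_2/n\ge p-\hat f(pq)-o(1).$$
Evaluating $\hat f(pq)$ gives the three stated expressions. Also, (5) shows that a disconnected graph has $s\ge p-o(1)$. Markov's inequality then gives $\Delta_2\le q/p+o(1)$.

For the converse, fix $x\in\mathbb R$ and $\sigma\in[0,p]$. Since $q<1/2$, there is a graph on $n-1$ nodes with all degrees $np+x\sqrt{npq}+O(1)$ whose complement is bipartite with parts as equal as possible. Add one node of degree $\lfloor(p-\sigma)n\rfloor$. Testing $L$ on the centered indicators of this node and of one part gives
$$\lambda_2/n\le p-f(\sigma^2)+o(1).$$
By (4), we also have $\Phi_1\to x$ and $\Phi_2\to x^2+1+\sigma^2/(pq)$.

Let $\sigma$ have any finitely supported law with $\mathbb E\sigma^2<pq$. For every $y$ near $(0,2)$, there is a two-point law for $x$ with $\mathbb Ex=y_1$ and $\mathbb Ex^2=y_2-1-\mathbb E\sigma^2/(pq)$. Lemma 4(a) gives
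$$\limsup\Lambda_2/n\le p-\mathbb Ef(\sigma^2),\qquad \liminf\Delta_2\ge\mathbb P[\sigma=p].$$
For the first bound, support $\sigma$ on $\{0,\max\{s_*,\sqrt{pq}\}\}$. For the second, support it on $\{0,p\}$. In both cases, let $\mathbb E\sigma^2\uparrow pq$. ∎

### C. The Number of Graphs in a Union

**Theorem 4.** Let $\tau=N\log(1/(1-p_0))$ and $p=1-e^{-\tau}$. The following hold for all large $n$.

(a) Let $k\in\{2,3\}$, and let $\tau>0$ be fixed. If $\tau>\log2$, then $\Lambda_k\ge\lambda_{min}$. If $\tau<\log2$, then some member of $\mathcal M_k(n,p)$ is disconnected with probability one.

(b) Suppose that $\tau\sqrt n\to\theta\in(0,\infty)$. If $\theta>\sqrt5$, then $\Lambda_4\ge\lambda_{min}$. If $\theta<1/\sqrt2$, then some member of $\mathcal M_4(n,p)$ is disconnected with probability one.

*Proof:* (a) If $p>1/2$, then $\Lambda_3\ge\Lambda_2=\Omega(n)$ by Theorem 3. Let $p<1/2$ and $D=np+x\sqrt{npq}$. Consider three graphs, each consisting of an isolated node together with one of the following:

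- for $G^0$, a bipartite graph with degrees $D+O(1)$;
- for $G^+$, such a bipartite graph and one further node joined to all of it;
- for $G^-$, a power of a cycle with degrees $D+O(1)$.

By (4), all three have $\Phi_1\to x$. The limit of $\Phi_2$ is $x^2+1+p/q$, with an additional $q/p$ for $G^+$. Next,
$$\sum_{i\ge2}(\lambda_i-np)^3=\sum_i(d_i-np)^3+3\sum_i(d_i-np)d_i-\operatorname{tr}A^3+n^3p^3.$$
After division by $n^3$, this tends to $0$ for $G^0$, to $q^3$ for $G^+$, and to $-\frac34p^2$ for $G^-$.

Fix $\varepsilon>0$ with $p/q+\varepsilon q/p<1$. Choose $G^\pm$ with probability $\varepsilon$, and $G^0$ otherwise. Then $\mathbb E\Phi_3\to\pm\infty$, and two-point laws for $x$ produce every limit of $(\mathbb E\Phi_1,\mathbb E\Phi_2)$ near $(0,2)$. Lemma 4(b) applies.

(b) Lemma 9 gives $\Lambda_4\ge np\,(1-(5/\theta^2)^{1/4}-o(1))$, which tends to infinity if $\theta>\sqrt5$.

Let $\theta<1/\sqrt2$, $d=np$ and $n'=n-1$. Take a finitely supported random variable $X$ and a constant $C>\max|X|$. The integers up to $n'/2$ contain a Sidon set of size $(1-o(1))\sqrt{n/2}$ [13]. Hence $\mathbb Z_{n'}$ contains a Sidon set $S$ of size $d_0=\lfloor d-C\sqrt d\rfloor$.

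Put $(A_0)_{ij}=1_S(i+j)$. After discarding loops, this defines a graph with Laplacian $d_0I-A_0$. Counting closed walks gives
$$\operatorname{tr}A_0\le2d_0,\quad \operatorname{tr}A_0^2=n'd_0,\quad \operatorname{tr}A_0^3\le2d_0^3,\quad \operatorname{tr}A_0^4=n'(2d_0^2-d_0).$$
For $B=(A_0-d_0J/n')/\sqrt d$, the first four traces $n^{-1}\operatorname{tr}B^j$ therefore tend to $0,\ 1,\ 0,\ 2-\theta^2$. The diagonal entries of $B$ are $o(1)$.

Assign values $x_i$ to the nodes in uniformly random order, with proportions tending to the law of $X$. Within the class of each value $x$, add $\lfloor(x+C)\sqrt d/2\rfloor$ edge-disjoint Hamilton cycles made of non-edges. Dirac's theorem permits this, since the classes have linear size and all degrees are $O(\sqrt n)$. The resulting Laplacian satisfies
$$\frac{L-d(I-J/n')}{\sqrt d}=\operatorname{diag}(x_i)-B+R,\qquad \|R\|=O(1),\quad \operatorname{tr}R^2=o(n).$$
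By Hölder's inequality for Schatten norms, $R$ does not affect the first four limiting moments.

Finally, add an isolated node. It contributes $\theta^2+o(1)$ to $\Phi_4$ and $o(1)$ to the lower moments. Expanding the traces, we find that $(\mathbb E\Phi_1,\dots,\mathbb E\Phi_4)$ tends to
$$\big(\mathbb EX,\ \ \mathbb EX^2+1,\ \ \mathbb EX^3+3\mathbb EX,\ \ \mathbb EX^4+4\mathbb EX^2+2(\mathbb EX)^2+2\big).$$
As a function of the moments of $X$, this is a homeomorphism sending $(0,1,0,3)$ to $(0,2,0,9)$. Every vector near $(0,1,0,3)$ has a positive definite Hankel matrix, so it is the moment vector of a finitely supported law. Lemmas 1 and 4(a) complete the proof. ∎

## V. Numerical Results

Lemma 9 holds for every network size, so it can be compared directly with the values reported in [8].

### A. Numerical Results for Problem 1

Table I gives the least $N$ for which Lemma 9 guarantees $\mathbb E[\lambda_2]\ge\lambda_{min}$.

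| | $n=100$ | $n=1{,}000$ | $n=10{,}000$ | $n=100{,}000$ |
|---|---|---|---|---|
| $p_0=0.001$ | 203 (1,105) | 69 (1,099) | 23 (1,099) | 8 (1,099) |
| $p_0=0.01$ | 21 (110) | 7 (110) | 3 (110) | 1 (110) |
| $p_0=0.1$ | 2 (11) | 1 (11) | 1 (11) | 1 (11) |

*Table I: Sufficient values of $N$ from four moments, with the values from [8] in parentheses.*

The values in parentheses level off as $n$ grows. By Theorem 4(a), no bound from at most three moments can fall below $\log2/\log(1/(1-p_0))$ for large $n$. The fourth moment removes this barrier.

### B. Numerical Results for Problem 2

Table II gives upper bounds on the probability of disconnection for $n=50$ and $p_0=0.1$.

| | $N=25$ | $N=50$ | $N=75$ |
|---|---|---|---|
| From [8] | 0.623 | 0.190 | 0.053 |
| Lemma 9 | $6.2\times10^{-4}$ | $2.8\times10^{-6}$ | $1.4\times10^{-8}$ |

*Table II: Upper bounds on the probability that the union is disconnected.*

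By Theorem 2, for fixed $p_0$ and $N$, no four-moment bound improves on Lemma 9 by more than a factor of $1+o(1)$ as $n\to\infty$.

## VI. Conclusion

For fixed edge probability, we found the asymptotically strongest connectivity guarantees that follow from two Laplacian moments, and from any fixed number of at least four. Two or three moments cannot certify connectivity of a large union whose edge probability is fixed below $1/2$. Four moments can do so at edge probabilities of order $n^{-1/2}$.

Two questions remain open. For three moments and $p>1/2$, we have not determined the limits of $\Lambda_3/n$ and $\Delta_3$. For four moments at $p\asymp n^{-1/2}$, Theorem 4 leaves a gap between the constants $1/\sqrt2$ and $\sqrt5$.
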